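# Semismooth Newton Methods in Shape Optimization without a Semismooth Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** A constraint that confines a design boundary to a closed set $C\subset\mathbb R^d$ can be penalized by the boundary integral of the squared distance to $C$. The existing theory of Newton's method for this penalty requires that $C$ is convex and has a semismooth projection. We replace both requirements by conditions on the position of the boundary. For any nonempty closed $C$, the derivative of the penalty is locally Lipschitz near every $C^1$-immersed hypersurface that is transversal to $C$ in an explicit sense, even if the projection is discontinuous. It is semismooth if, in addition, $\partial C$ is tangent to the hypersurface at almost every common point, as is always the case for Lipschitz sets. Newton's method then converges locally superlinearly, provided the generalized Hessians at the solution are invertible. For convex $C$ with interior points, these hypotheses hold near every immersed feasible shape whose edge stays in the interior of $C$ and at which the objective has a coercive Hessian. For nonconvex $C$ the Newton operator needs an extra term on the skeleton of $C$. In an example, omitting it leads to linear convergence with a factor tending to one.

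**Keywords** Shape Optimization · Moreau-Yosida Regularization · Semismooth Newton · Nonconvex Geometric Constraints · Distance Function

## 1 Introduction

Many restrictions on a design are geometric: a component has to fit into a given space, or leave room for another component. In the method of mappings, the design boundary is the image of a reference hypersurface $\Gamma\subset\mathbb R^d$ under $\tau=\mathrm{id}+u$. The displacement $u$ lies in a Hilbert space $\mathscr U$ of $C^1$ vector fields. After elimination of the state, the problem reads

$$\min_{u\in\mathscr U} j(u)\quad\text{s.t.}\quad \tau(\Gamma)\subset C, \tag{1}$$

with a closed set $C$. Keuthen and Ulbrich [11] adapted the path-following approach of [10] to (1). They solve

$$\min_{u\in\mathscr U} j_\gamma(u):=j(u)+\gamma R(\mathrm{id}+u),\qquad R(\tau):=\frac12\int_\Gamma d_C(\tau)^2\,d\Gamma, \tag{2}$$

for increasing $\gamma$ by a semismooth Newton method, where $d_C$ is the distance to $C$. They prove superlinear convergence if $C$ is convex and the projection $P_C$ is semismooth. These hypotheses come from the calculus of superposition operators [9,20]. Like the theory of integral functions in [18], it transfers semismoothness from the integrand to the integral.

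Both hypotheses are real restrictions. The projection onto a convex set need not be directionally differentiable [14,19], even if the boundary is $C^{1,1}$ [1]. If the design has to enclose a box, then $C$ is the complement of the box. A penalized boundary that cuts off a corner crosses the skeleton of $C$, that is, the set where the nearest point is not unique. There $P_C$ is not even continuous. We therefore ask whether Newton's method for (2) needs any regularity of the projection.

It does not, as long as the shape is transversal to $C$. At a point outside $C$, transversality means that no nearest point is the mirror image, in the tangent plane, of a nearest point. We require a uniform version of this condition at $\partial C$, and we exclude contact at the edge $\partial\Gamma$. At such shapes $R'$ is locally Lipschitz (Theorem 1). It is semismooth under a mild condition on the set where the shape meets $\partial C$ (Theorem 2). We compute $R''$ when this set and the set of points with three or more nearest points are negligible (Theorem 3).

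The proof uses the fact that the unknown is a hypersurface. The eikonal equation expresses the normal derivative of $d_C$ through tangential derivatives, and these can be integrated by parts. One integration by parts bounds $R''$. A second one controls the change of $R''$ between two hypersurfaces by a locally finite measure of the region between them. Thus $R''$ has one-sided limits, and this yields semismoothness. The second step is related to Fu's treatment of gradient graphs as cycles [6] and, for $d=2$, to Glimm's interaction estimate [7].

The closest results with a discontinuous projection concern finite sets. Second derivatives of Voronoi energies with respect to the sites were studied in [15]. For semi-discrete transport from a union of simplices of dimension at least two, [17] proves $C^2$ dependence on the weights under a general position hypothesis. For polygonal curves, [8] uses a related transversality condition and observes that twice differentiability fails where three cells meet. For fine properties of the Hessian of a distance function in the ambient space, see [12,16]. We know of no earlier semismoothness result for $R$ that covers general closed sets, or general convex sets.

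Section 2 introduces the setting and proves the Lipschitz estimate. Section 3 contains the second-order analysis, and section 4 applies it to Newton's method. Section 5 shows by examples that neither the skeleton term nor transversality can be dropped. Throughout, $c>0$ is a generic constant, $|A|$ is the operator norm of a matrix, and $A^+$ is its pseudoinverse. Standard facts on measures and $BV$ functions are taken from [3].

## 2 The penalty functional

### 2.1 Setting

Let $d\ge2$ and $n=d-1$. Let $\Gamma\subset\mathbb R^d$ be a compact $n$-dimensional $C^1$-manifold, possibly with boundary, and put $X=C^1(\Gamma,\mathbb R^d)$. The set $C\subset\mathbb R^d$ is nonempty and closed. We write $P_C(y)$ for the set of nearest points of $y$, and define

$$p=\tfrac12d_C^2,\qquad \psi(y)=\tfrac12|y|^2-p(y),\qquad \mathcal N(y)=\frac{y-P_C(y)}{d_C(y)}\quad(y\notin C).$$

The maps $P_C$ and $\mathcal N$ are upper semicontinuous with compact values. The function $\psi(y)=\max_{z\in C}(z\cdot y-\frac12|z|^2)$ is convex, and $\partial\psi=\operatorname{conv}P_C$, compare [4]. Hence $p$ is differentiable exactly where $P_C$ is single-valued, and there

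$$\nabla p(y)=y-P_C(y),\qquad |\nabla p|^2=2p. \tag{3}$$

Let $p_\varepsilon,\psi_\varepsilon$ be the convolutions with a standard mollifier $\varrho_\varepsilon$ supported in $\overline{B(0,\varepsilon)}$. Then

$$D^2p_\varepsilon=I-D^2\psi_\varepsilon,\qquad |D^2p_\varepsilon|\le1+\Delta\psi_\varepsilon,\qquad |\nabla p_\varepsilon|\le d_C+\varepsilon. \tag{4}$$

Upper semicontinuity gives

$$\operatorname{dist}\big(\nabla p_\varepsilon(y'),\,y-\operatorname{conv}P_C(y)\big)\to0\quad\text{as }(\varepsilon,y')\to(0,y). \tag{5}$$

For an immersion $\tau\in X$, let $\nu(x)$ be a unit normal to the range of $D\tau(x)$. We put $S_x=I-2\nu(x)\nu(x)^T$ and $Z=\tau^{-1}(\partial C)$.

**Definition 1** An immersion $\tau\in X$ is *transversal* to $C$ if $\tau(\partial\Gamma)\subset\operatorname{int}C$ and if for every $x\in\Gamma$ there are $\kappa>0$ and an open neighborhood $U$ of $\tau(x)$ with

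$$|N_1-S_xN_2|\ge\kappa\qquad\text{for all }y\in U\setminus C,\quad N_1,N_2\in\mathcal N(y). \tag{6}$$

If $\tau(x)\notin C$, then (6) just says that $\mathcal N(\tau(x))$ and $S_x\mathcal N(\tau(x))$ are disjoint. Since $\Gamma$ is compact, the transversal immersions form an open subset of $X$.

For semismoothness we also use the following condition on $\tau$.

**Assumption 1** *For almost every $x\in Z$,*

$$\nu(x)\cdot(y-\tau(x))=o(|y-\tau(x)|)\qquad\text{as }y\to\tau(x),\ y\in\partial C. \tag{7}$$

**Lemma 1**

*(i) An immersion $\tau$ satisfies Assumption 1 if $Z$ is a null set, or if $\partial C$ is a Lipschitz graph near every point of $\tau(Z)$.*

*(ii) Let $\bar\tau$ be an immersion with $\bar\tau(\Gamma)\subset C$ and $\bar\tau(\partial\Gamma)\subset\operatorname{int}C$. Suppose that near each point $\bar\tau(x)\in\partial C$, and for one orientation of $\nu(x)$, the set $C$ is the subgraph of a Lipschitz function over the tangent plane of $\bar\tau$ at $x$. Then every $\tau$ near $\bar\tau$ is transversal and satisfies Assumption 1.*

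*(iii) The subgraph condition in (ii) is automatic if $C$ is convex with interior points, or is the closure of a $C^1$-domain.*

*Proof* (i) The first case is trivial. In the second, $\partial C$ has a tangent plane at $\tau(x)$ for almost every $x\in Z$, by Rademacher's theorem and because $\tau$ is locally bi-Lipschitz. At a density point of $Z$ this plane contains the range of $D\tau(x)$, so the two coincide.

(ii) Let $L$ be the Lipschitz constant. At each point of $\partial C$ near $\bar\tau(x)$, the set $C$ contains a truncated cone with axis $-\nu(x)$ and slope $L$. Hence $N\cdot\nu(x)\ge(1+L^2)^{-1/2}$ for $N\in\mathcal N(y)$ and $y$ near $\bar\tau(x)$. Since $\nu\cdot(N_1-S_xN_2)=\nu\cdot(N_1+N_2)$, the map $\bar\tau$ is transversal. The claim follows from openness and (i).

(iii) Let $C$ be convex and let $N$ be an outer unit normal at $\bar\tau(x)$. Then $N\cdot\bar\tau$ has an interior maximum at $x$, so $N=\pm\nu(x)$. Since $C$ has interior points, only one sign occurs, say $N=\nu(x)$. Thus $-\nu(x)$ points into $\operatorname{int}C$, and $C$ is locally the subgraph of a finite concave function. For a $C^1$-domain, apply the same maximum argument to a defining function. □

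**Remark:** Part (ii) covers the complement of a box that is touched at a vertex or an edge, provided no adjacent face is perpendicular to the tangent plane.

### 2.2 Lipschitz continuity of the derivative

For the rest of sections 2 and 3, $\tau$ is transversal. We first show that the tangential second derivatives of $\psi$ control all second derivatives.

**Lemma 2** *Let $x,U,\kappa$ be as in Definition 1, let $\nu=\nu(x)$ and $\Pi=I-\nu\nu^T$. There is $K>0$ such that*

$$\Delta\psi\le K\big(1+\operatorname{tr}(\Pi D^2\psi)\big)\quad\text{as measures on }U.$$

*Proof* For unit vectors $N_1,N_2$, put $a_\pm=|\Pi(N_1\pm N_2)|$ and $b_\pm=|\nu\cdot(N_1\pm N_2)|$. The vectors $N_1-N_2$ and $N_1+N_2$ are orthogonal, so $b_-b_+\le a_-a_+$. Therefore

$$|N_1-N_2|^2|N_1-S_xN_2|^2=(a_-^2+b_-^2)(a_-^2+b_+^2)\le a_-^2(a_-^2+b_-^2+b_+^2+a_+^2)=4a_-^2.$$

By (6) and upper semicontinuity, each point of $U\setminus C$ has a neighborhood in which

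$$|N_1-N_2|\le L|\Pi(N_1-N_2)|,\qquad L=4/\kappa,$$

for all points $y_1,y_2$ and all $N_i\in\mathcal N(y_i)$. At points of differentiability, $\nabla\psi(y_1)-\nabla\psi(y_2)$ differs from $-d_C(y_1)(N_1-N_2)$ by at most $2|y_1-y_2|$. Hence

$$|\nabla\psi(y_1)-\nabla\psi(y_2)|\le L|\Pi(\nabla\psi(y_1)-\nabla\psi(y_2))|+2(1+L)|y_1-y_2|.$$

Difference quotients in the direction $\nu$ give the inequality of measures

$$\nu^TD^2\psi\,\nu\le L|\Pi D^2\psi\,\nu|+2(1+L).$$

Every positive semidefinite matrix $A$ satisfies $2L|\Pi A\nu|\le\nu^TA\nu+L^2\operatorname{tr}(\Pi A)$. This proves the claim on $U\setminus C$.

If $y\in C$, then $|\nabla p|\le2r$ on $B(y,2r)$. Testing $\Delta\psi=d-\Delta p$ with a cutoff function gives $\Delta\psi(B(y,r))\le cr^d$. By Vitali's covering lemma, the restriction of $\Delta\psi$ to $C$ has a bounded density. □

Let $x_0\in\Gamma\setminus\partial\Gamma$. After an isometry of $\mathbb R^d$, we can use the first $n$ components of $\tau$ as coordinates near $x_0$. We obtain a *standard chart*: a ball $\omega\subset\mathbb R^n$ centered at $x_0=0$, on whose closure

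$$\tau(x)=(x,\eta(x)),\qquad \eta\in C^1,\quad\nabla\eta(0)=0,\qquad d\Gamma=w\,dx.$$

The weight $w$ is continuous and positive. We write $E=D\tau(0)$.

**Lemma 3** *If $\omega$ is small enough, then for all $\sigma$ near $\tau$ in $X$, all small $\varepsilon$, and all Lipschitz $\varphi\ge0$ with compact support in $\omega$,*

$$\int\varphi\,\big(1+\Delta\psi_\varepsilon(\sigma)\big)\,dx\le c\int\Big(\varphi+|\nabla\varphi|\,\big(d_C(\sigma)+\varepsilon\big)\Big)\,dx. \tag{8}$$

*Proof* Put $A=D^2\psi_\varepsilon(\sigma)\ge0$. Mollifying Lemma 2 gives $\operatorname{tr}A\le K(1+\operatorname{tr}(E^TAE))$. We may assume $|D\sigma-E|\le1/(2nK)$ on $\omega$. Then

$$\operatorname{div}_x\big(E^T\nabla p_\varepsilon(\sigma)\big)=\operatorname{tr}\big(E^T(I-A)D\sigma\big)\le c-\frac{\operatorname{tr}A}{2K}.$$

Multiply by $\varphi$, integrate by parts and use (4). □

Near $\partial\Gamma$ we have $D^2p_\varepsilon(\sigma)=0$. A finite covering therefore gives an open ball $\mathscr B\subset X$ around $\tau$ such that

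$$\int_\Gamma|D^2p_\varepsilon(\sigma)|\,d\Gamma\le c\qquad\text{for }\sigma\in\mathscr B\text{ and small }\varepsilon. \tag{9}$$

**Theorem 1** *Let $C$ be nonempty and closed, and let $\tau$ be transversal. For each $\sigma\in\mathscr B$, the projection $P_C(\sigma)$ is single-valued almost everywhere on $\Gamma$. For $\sigma_1,\sigma_2\in\mathscr B$,*

$$\|P_C(\sigma_1)-P_C(\sigma_2)\|_{L^1(\Gamma)}\le c\|\sigma_1-\sigma_2\|_{L^\infty(\Gamma)}.$$

*The functional $R$ is Fréchet differentiable on $\mathscr B$, with the Lipschitz continuous derivative*

$$R'(\sigma)v=\int_\Gamma(\sigma-P_C(\sigma))\cdot v\,d\Gamma.$$

*Proof* Let $e$ be a coordinate vector. For small $t>0$, (9) and the limit $\varepsilon\to0$ give

$$\int_\Gamma\big(\psi(\sigma+te)+\psi(\sigma-te)-2\psi(\sigma)\big)\,d\Gamma\le ct^2.$$

Divide by $t$ and let $t\downarrow0$. It follows that the one-sided partial derivatives of $\psi$ agree at $\sigma(x)$ for almost every $x$. Being convex, $\psi$ is differentiable at these points.

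By (4) and (5), $\nabla p_\varepsilon(\sigma)\to\sigma-P_C(\sigma)$ boundedly and almost everywhere. Integrating (9) along the segment from $\sigma_1$ to $\sigma_2$ and letting $\varepsilon\to0$ yields the Lipschitz estimate. In the same way,

$$R(\sigma+h)-R(\sigma)=\int_0^1\!\int_\Gamma\nabla p(\sigma+sh)\cdot h\,d\Gamma\,ds,$$

which gives the last claim. □

## 3 Second-order properties

### 3.1 The generalized Hessian

In this section we study second derivatives of $R$. Since $P_C$ need not be Lipschitz, Clarke's Jacobian of the integrand is not available. We use limits of mollified Hessians, in the spirit of [5].

**Definition 2** The set $\partial^2R(\tau)$ is the weak* closed convex hull of all weak* limits of the matrix-valued measures $D^2p_{\varepsilon_k}(\sigma_k)\,d\Gamma$, where $\varepsilon_k\to0$ and $\sigma_k\to\tau$ in $X$. For $M\in\partial^2R(\tau)$ we write $M[h,v]=\int_\Gamma v^T\,dM\,h$.

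By (9), the sets $\partial^2R(\sigma)$, $\sigma\in\mathscr B$, are nonempty and uniformly bounded. For every continuous matrix field $\Phi$,

$$\max_{M\in\partial^2R(\tau)}\int_\Gamma\Phi:dM=\limsup_{(\varepsilon,\sigma)\to(0,\tau)}\int_\Gamma\Phi:D^2p_\varepsilon(\sigma)\,d\Gamma. \tag{10}$$

The right-hand side is upper semicontinuous in $\tau$. By the Arzelà-Ascoli theorem, a weak* convergent sequence of measures converges in the norm of $\mathscr L(X,X^*)$. This gives the following closedness property.

**(P)** If $\tau_k\to\tau$ in $X$ and $M_k\in\partial^2R(\tau_k)$, then a subsequence of $(M_k)$ converges in $\mathscr L(X,X^*)$ to an element of $\partial^2R(\tau)$.

In a chart, let $\Theta$ be a weak* limit of $D^2p_{\varepsilon_k}(\sigma_k)\,dx$, and put $\pi=P_C\circ\tau$. Passing to the limit in $D^2p_{\varepsilon_k}(\sigma_k)D\sigma_k=D(\nabla p_{\varepsilon_k}\circ\sigma_k)$ gives

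$$\Psi:=I\,dx-\Theta\ge0,\qquad \Psi\,D\tau=D\pi. \tag{11}$$

Thus $\pi$ has bounded variation, and only the component $\nu^T\Theta\nu$ can depend on the sequence.

### 3.2 Two consequences of the eikonal equation

**Lemma 4** *Let $U\subset\mathbb R^d\setminus C$ be open, and let $e$ be a unit vector with $|N-e|<\theta$ for all $N\in\mathcal N(y)$, $y\in U$. Then $e^TD^2\psi\,e\le\theta(2+\Delta\psi)$ on $U$.*

*Proof* Near $y_0\in U$ we have $|\nabla p-re|\le\theta r$ with $r=d_C(y_0)$. Put $q_1=\nabla p(y+te)$ and $q_2=\nabla p(y)$, where $t>0$ is small. By (3),

$$\tfrac12(q_1+q_2)\cdot(q_1-q_2)=p(y+te)-p(y)\ge(1-\theta)rt.$$

Hence $t-e\cdot(q_1-q_2)\le\theta(t+|q_1-q_2|)$. Dividing by $t$ and letting $t\downarrow0$ gives

$$e^TD^2\psi\,e\le\theta(1+|D^2p\,e|)\le\theta(2+\Delta\psi).\qquad\square$$

The next lemma expresses second derivatives of $p$ through derivatives along the hypersurface.

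**Lemma 5** *Let $\tau(x_0)\notin C$, and let $\omega$ be a sufficiently small standard chart at $x_0$. For each $e\in\mathbb R^d$ there is a function $g=g(F,\xi,\alpha)$ in $C_c^\infty(\mathbb R^{d\times n}\times\mathbb R^n\times\mathbb R)$ with the following property. For $\varphi\in C_c^\infty(\omega)$ put*

$$J_\delta(\sigma)=\int\varphi\,\big(g_\alpha\,(e\cdot q)+g_\xi\cdot\nabla_x(e\cdot q)\big)\,dx,\qquad q=\nabla p_\delta(\sigma),$$

*where the derivatives of $g$ are evaluated at $(D\sigma,D\sigma^Tq,p_\delta(\sigma))$. Then, for $\sigma$ near $\tau$ and small $\varepsilon$,*

$$\int\varphi\;e^TD^2p_\varepsilon(\sigma)e\,dx=\lim_{\delta\to0}\int\varrho_\varepsilon(z)J_\delta(\sigma-z)\,dz. \tag{12}$$

*Proof* Let $Q=\tau(x_0)-P_C(\tau(x_0))$, and consider the map $(F,q)\mapsto(F,F^Tq,\frac12|q|^2)$. Its Jacobian determinant at $(E,q)$ is $q_d$. This is nonzero for $q\in Q$, by (6) with $N_1=N_2$. Two points $(E,q)$ and $(E,q')$ have the same image only if $q'\in\{q,S_{x_0}q\}$. So by (6) the map is injective on the compact set $\{E\}\times Q$, and it is a diffeomorphism on a neighborhood of this set.

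Cutting off the inverse, we find $G\in C_c^\infty$ with $G(F,F^Tq,\frac12|q|^2)=q$ near $\{E\}\times Q$. By (3), for small $\omega$ and $\sigma$ near $\tau$,

$$\nabla p(\sigma)=G\big(D\sigma,D\sigma^T\nabla p(\sigma),p(\sigma)\big)\quad\text{a.e. in }\omega.$$

Set $g=e\cdot G$ and

$$f_\delta(z)=\int\varphi\,g\big(D\sigma,D\sigma^T\nabla p_\delta(\sigma+z),p_\delta(\sigma+z)\big)\,dx.$$

Then $\partial_ef_\delta(z)=J_\delta(\sigma+z)$, by the symmetry of $D^2p_\delta$. For small $z$, the functions $f_\delta$ converge boundedly to $f(z)=\int\varphi\,e\cdot\nabla p(\sigma+z)\,dx$. The left-hand side of (12) equals

$$(\partial_e\varrho_\varepsilon*f)(0)=\lim_{\delta\to0}(\varrho_\varepsilon*\partial_ef_\delta)(0).\qquad\square$$

### 3.3 Semismoothness

Let $h\in C(\Gamma,\mathbb R^d)$. We call $(t_k,\varepsilon_k,\sigma_k)$ an *$h$-sequence* if

$$0<t_k\to0,\qquad 0<\varepsilon_k=o(t_k),\qquad\sigma_k\to\tau\text{ in }X,\qquad\frac{\sigma_k-\tau}{t_k}\to h\text{ uniformly}.$$

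**Lemma 6** *Let Assumption 1 hold. Along every $h$-sequence, the measures $D^2p_{\varepsilon_k}(\sigma_k)h\,d\Gamma$ converge weak\* to a limit $\Lambda(h)$ that does not depend on the sequence.*

*Proof* **1. Reduction.** By (9), it suffices to compare two weak* limits $\Theta,\tilde\Theta$ of $D^2p_{\varepsilon_k}(\sigma_k)\,dx$ that arise from $h$-sequences. Both are symmetric. By (11), $\Theta-\tilde\Theta=\nu\nu^T\mu$ with a signed measure $\mu$. We have to show that $\mu$ vanishes on the open set $O=\{\nu\cdot h\ne0\}$. This is clear where $\tau\in\operatorname{int}C$.

**2. Points outside $C$.** Let $x_0\in O$ and $\tau(x_0)\notin C$. We use Lemma 5 with $e=e_d$. Shrink and orient the chart so that the height

$$H(y)=y_d-\eta(y_1,\dots,y_n)$$

satisfies $\nabla H(\tau)\cdot h>0$ on $\overline\omega$. Fix $\varphi\in C_c^\infty(\omega)$, a closed ball $\omega'\subset\omega$ with $\operatorname{supp}\varphi\subset\operatorname{int}\omega'$, and $\theta>0$.

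Choose a smooth field $a(x,q)\in\mathbb R^n$ that vanishes for $x\notin\omega'$ and, on the bounded range of $q$ that occurs, differs by at most $\theta$ from the continuous field $\varphi\,g_\xi(D\tau,D\tau^Tq,p(\tau))$. Put

$$I_\delta(\sigma)=\int a(x,q)\cdot\nabla_xq_d\,dx,\qquad q=\nabla p_\delta(\sigma).$$

By (5) and Theorem 1, the term of $J_\delta(\sigma)$ containing $g_\alpha$ has a limit $J^0$ as $(\delta,\sigma)\to(0,\tau)$. By (9), $\int|Dq|\,dx\le c$. Hence

$$|J_\delta(\sigma)-J^0-I_\delta(\sigma)|\le c\theta \tag{13}$$

for $(\delta,\sigma)$ sufficiently close to $(0,\tau)$, with $c$ independent of $\theta$.

Next we compare $\sigma_k-z$, where $|z|\le\varepsilon_k$, with a fixed translate $\tau+re_d$, where $r>0$ is small. Put

$$W(s,x)=(1-s)(\sigma_k(x)-z)+s(\tau(x)+re_d),\qquad(s,x)\in[0,1]\times\omega'.$$

As $k\to\infty$, the map $W$ converges in $C^1$, uniformly in $z$, to the embedding $(x,\eta(x)+sr)$. For large $k$ it is therefore injective, with $|\det DW|\ge r/2$ and $|\partial_sW|\le2r$. Moreover,

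$$H(W(0,\cdot))=t_k\big(\nabla H(\tau)\cdot h+o(1)\big)>0,\qquad \partial_s(H\circ W)=r+o(1).$$

So for all $|z|\le\varepsilon_k$ the range of $W$ lies in a compact subset $K_k$ of the one-sided layer

$$\Sigma_r=\{y\in\omega\times\mathbb R:\ 0<H(y)\le2r\}.$$

With $q=\nabla p_\delta(W)$ and summation over $i$ and $l$, integration by parts gives

$$\frac d{ds}I_\delta(W(s,\cdot))=\int\Big(\frac{\partial a_i}{\partial q_l}\big(\partial_sq_l\,\partial_iq_d-\partial_iq_l\,\partial_sq_d\big)-\frac{\partial a_i}{\partial x_i}\,\partial_sq_d\Big)\,dx.$$

The third derivatives of $p_\delta$ have disappeared, and only entries and $2\times2$ minors of $D^2p_\delta$ remain. The eigenvalues of this matrix are $1-\lambda_i$, where $\lambda_i\ge0$ are those of $D^2\psi_\delta$. Its entries and $2\times2$ minors are thus bounded by

$$m_\delta:=\det(I+D^2\psi_\delta).$$

Consequently the integrand is bounded by a multiple of $r\,m_\delta(W)$. Integration in $s$ and a change of variables give

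$$|I_\delta(\sigma_k-z)-I_\delta(\tau+re_d)|\le c_a\int_{K_k}m_\delta\,dy, \tag{14}$$

where $c_a$ depends on $a$, but not on $r,k,z,\delta$.

The function $m_\delta$ is the Jacobian of the injective map $\mathrm{id}+\nabla\psi_\delta$, which is locally bounded uniformly in $\delta$. Hence $m_\delta\,dy$ converges weak* to a locally finite measure $\mathfrak m$ along some sequence $\delta\to0$. Along it, the upper limit of the integral in (14) is at most $\mathfrak m(K_k)\le\mathfrak m(\Sigma_r)$.

The layers $\Sigma_r$ decrease to the empty set as $r\downarrow0$. We fix $r$ with $c_a\mathfrak m(\Sigma_r)\le\theta$. Along a further subsequence, the bounded numbers $I_\delta(\tau+re_d)$ converge to some $I^0$. Now use (12)–(14), letting first $\delta\to0$ and then $k\to\infty$. This gives

$$\Big|\int\varphi\,d\Theta_{dd}-J^0-I^0\Big|\le c\theta.$$

The numbers $J^0,I^0$ do not depend on the $h$-sequence, so the same bound holds for $\tilde\Theta$. Since $\theta$ and $\varphi$ were arbitrary, $\nu_d^2\mu=0$ on $\omega$. Hence $\mu=0$ there.

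**3. Points of $Z$.** Take a standard chart at a point of $Z\cap O$, with $\nu\cdot h>0$ on $\omega$. Let $Z_r$ be the open $r$-neighborhood of $Z$ in $\omega$. We work on an open set $\omega'\Subset\omega$. Put $b_k=\nu^TD^2p_{\varepsilon_k}(\sigma_k)\nu$, and let $\bar b_k(x)$ be its mean over $B(x,t_k)$. Then $\bar b_k\,dx$ also converges to $\nu^T\Theta\nu$.

We have $d_C(\sigma_k)+\varepsilon_k\le c(\operatorname{dist}(\cdot,Z)+t_k)$. Thus (8) yields

$$t_k^{-n}\int_{B(x,t_k)}\big(1+\Delta\psi_{\varepsilon_k}(\sigma_k)\big)\le c\qquad\text{for }x\in\omega'\cap Z_{3t_k}. \tag{15}$$

In particular $|\bar b_k|\le c$ there.

Next let $\ell$ be the piecewise linear function that equals $0$ on $[0,t_k]\cup[3r,\infty)$ and $1$ on $[2t_k,2r]$. Apply (8) to $\ell(\operatorname{dist}(\cdot,Z))$ times a fixed cutoff that equals one near $\overline{\omega'}$. The integrand on the right is bounded and vanishes outside $Z_{3r}\setminus Z$. Together with (15) we obtain

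$$\limsup_{k\to\infty}\int_{\omega'\cap Z_r\setminus Z}|\bar b_k|\,dx\le c\,|Z_{3r}\setminus Z|.$$

The right-hand side tends to zero with $r$. Hence weak* limits of $1_{\omega'\setminus Z}\bar b_k\,dx$ carry no mass on $Z$. By dominated convergence, it remains to show that $\bar b_k$ converges almost everywhere on $Z$ to a limit independent of the $h$-sequence.

Let $x$ be a density point of $Z$ at which (7) holds. Put $C_t=(C-\tau(x))/t$ and $V=\{y:\nu(x)\cdot y>0\}$. Each compact subset of $V$ is disjoint from $\partial C_t$ for small $t$. By connectedness, one of two cases occurs:

- (a) each compact subset of $V$ lies in $C_t$ for small $t$;
- (b) each compact subset of $V$ is disjoint from $C_t$ for small $t$.

Which case occurs depends only on whether $\tau(x)+t\nu(x)\in C$ for small $t>0$. After rescaling with $t=t_k$, the $\varepsilon_k$-neighborhood of $\sigma_k(B(x,t_k))$ converges to the compact set $h(x)+D\tau(x)\overline{B(0,1)}\subset V$. In case (a) we therefore have $\bar b_k(x)=0$ for large $k$.

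Consider case (b). Since $x$ is a density point, $\operatorname{dist}(y,C_t)\to0$ for every $y\in\partial V$. So $P_{C_t}$ converges, uniformly on compact subsets of $V$, to the orthogonal projection onto $\partial V$. Lemma 4 with $e=\nu(x)$, and the continuity of $\nu$, give

$$|1-b_k|\le o(1)\big(1+\Delta\psi_{\varepsilon_k}(\sigma_k)\big)\quad\text{on }B(x,t_k).$$

By (15), $\bar b_k(x)\to1$. □

**Theorem 2** *Let $C$ be nonempty and closed. Let $\tau$ be transversal and satisfy Assumption 1. Then $R':\mathscr B\to X^*$ is directionally differentiable at $\tau$, and*

$$\sup_{M\in\partial^2R(\tau+h)}\big\|R'(\tau+h)-R'(\tau)-M[h,\cdot\,]\big\|_{X^*}=o(\|h\|_X). \tag{16}$$

*Proof* Take $0<t_k\to0$, bounded sequences $h_k,v_k$ in $X$, and $M_k\in\partial^2R(\tau+t_kh_k)$. After passing to a subsequence, $h_k\to h$ and $v_k\to v$ uniformly. Put

$$Q_k=t_k^{-1}\big(R'(\tau+t_kh_k)-R'(\tau)\big)v_k.$$

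By the proof of Theorem 1, there are $\varepsilon_k'\le t_k^2$ such that $Q_k$ differs by at most $t_k$ from

$$\int_0^1\!\int_\Gamma v_k^TD^2p_{\varepsilon_k'}(\tau+st_kh_k)h_k\,d\Gamma\,ds.$$

For each $s>0$, the triple $(st_k,\varepsilon_k',\tau+st_kh_k)$ is an $h$-sequence. Lemma 6 and (9) give $Q_k\to\int v\cdot d\Lambda(h)$. Taking $h_k=h$ and arbitrary $v_k$ proves directional differentiability in the norm of $X^*$.

By (10), there are $\varepsilon_k\le t_k^2$ and $\sigma_k$ with $\|\sigma_k-\tau-t_kh_k\|_X\le t_k^2$ such that

$$M_k[h_k,v_k]\le\int_\Gamma v_k^TD^2p_{\varepsilon_k}(\sigma_k)h_k\,d\Gamma+t_k.$$

By Lemma 6, the right-hand side also tends to $\int v\cdot d\Lambda(h)$. Hence $\limsup_k(M_k[h_k,v_k]-Q_k)\le0$. If (16) failed, we could choose the sequences, and the sign of $v_k$, so that this difference stays above a positive number. □

### 3.4 A formula for the Hessian

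In the next theorem, a positively homogeneous expression in the measure $D\pi$ is defined through the density of $D\pi$ with respect to $|D\pi|$.

**Theorem 3** *Let $\tau$ be transversal and let $Z$ be a null set. Suppose that $\tau(x)$ has at most two nearest points for $\mathcal H^{n-1}$-almost every $x$. Then $R$ is twice Fréchet differentiable at $\tau$, and $\partial^2R(\tau)=\{R''(\tau)\}$. In a chart with $d\Gamma=w\,dx$,*

$$R''(\tau)=w\,1_{\{\tau\notin C\}}\Big(I\,dx-D\pi\,(D\tau^TD\pi)^+D\pi^T\Big),\qquad\pi=P_C\circ\tau. \tag{17}$$

*Proof* Let $\Theta,\Psi$ be as in (11), and put $\lambda=dx+\operatorname{tr}\Psi$. By (8), $\lambda(B(x,r))\le cr^{n-1}$ for small $r$, and $\lambda(B(x,r))\le cr^n$ if $x\in Z$. So $\lambda$ charges neither $Z$ nor the set of points with three or more nearest points. Also $\Theta=0$ where $\tau\in\operatorname{int}C$.

Let $x$ be one of the remaining points, at which the density $A=\lim_{r\to0}\Psi(B(x,r))/\lambda(B(x,r))$ exists. We claim that $Ae=0$ for some $e$ outside the range of $D\tau(x)$.

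If the nearest point is unique, take $e\in\mathcal N(\tau(x))$. It is not tangent, by (6). Lemma 4 applies near $\tau(x)$ with any $\theta>0$, and gives $e^TAe=0$.

Now let there be two nearest points $\pi_1\ne\pi_2$. By (6), their difference is not parallel to $\nu(x)$. Choose a non-tangent $e\perp\pi_1-\pi_2$, and put $\beta=e\cdot(\tau(x)-\pi_1)$. We use Lemma 5 with a cutoff $1_{B(x,r)}\le\varphi\le1_{B(x,2r)}$, $|\nabla\varphi|\le2/r$, and set

$$b(q)=g_\xi\big(D\tau(x),D\tau(x)^Tq,p(\tau(x))\big).$$

Let $\theta>0$. If $r$ is small and $(\delta,\sigma)$ is close to $(0,\tau)$, then $|g_\xi-b(q)|\le\theta$ on $B(x,2r)$. By (5), also $|e\cdot q-\beta|\le\theta$ there. By (8), $\int_{B(x,2r)}|Dq|\le cr^{n-1}$. Integration by parts gives

$$|J_\delta(\sigma)|\le cr^n+c\theta r^{n-1}+\Big|\int(e\cdot q-\beta)\operatorname{div}\big(\varphi\,b(q)\big)\,dx\Big|\le cr^n+c\theta r^{n-1}.$$

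By (12), $e^T\Psi(B(x,r))e=o(r^{n-1})$.

On the other hand, monotonicity of $\partial\psi$ shows that $\pi(x+r\xi)$ tends to $\pi_1$ or $\pi_2$, according to the sign of $(\pi_1-\pi_2)\cdot D\tau(x)\xi$. This limit is not constant in $\xi$. Lower semicontinuity of the variation gives $\liminf_{r\to0} r^{1-n}|D\pi|(B(x,r))>0$. Since $|D\pi|\le c\lambda$, we again obtain $e^TAe=0$. As $A\ge0$, the claim follows.

By the claim, $A^{1/2}D\tau$ has the same range as $A^{1/2}$. Therefore

$$A=AD\tau\,(D\tau^TAD\tau)^+D\tau^TA.$$

Together with (11), this shows that every limit measure is given by (17). Twice differentiability follows from (16) and (P). □

**Remark:** (i) Let $\pi$ jump by $[\pi]$ across its jump set $\mathcal J$. The corresponding part of (17) is the skeleton term

$$-\int_{\mathcal J}\frac{([\pi]\cdot h)([\pi]\cdot v)}{|D\tau^T[\pi]|}\,w\,d\mathcal H^{n-1}. \tag{18}$$

For curves it is a sum over the crossing points.

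(ii) If $\partial C$ has Lebesgue measure zero, Theorem 3 applies to $\tau+z$ for almost every small $z\in\mathbb R^d$. Indeed, three nearest points lie on a sphere, so they force $\dim\partial\psi\ge2$. The set where this happens has $\sigma$-finite $\mathcal H^{d-2}$ measure [2]. Fubini's theorem then gives both hypotheses. By (P), formula (17) and its limits provide an element of $\partial^2R$ at every transversal shape.

## 4 Solving the regularized problem

Let the Hilbert space $\mathscr U$ be continuously embedded in $X$. We consider the iteration

$$u^{k+1}=u^k-\big(j''(u^k)+\gamma M_k\big)^{-1}j_\gamma'(u^k),\qquad M_k\in\partial^2R(\mathrm{id}+u^k). \tag{19}$$

**Theorem 4** *Let $C$ be nonempty and closed. Let $u_\gamma$ be a local solution of (2), near which $j$ is twice continuously differentiable. Suppose that $\tau_\gamma=\mathrm{id}+u_\gamma$ is transversal and satisfies Assumption 1. Suppose also that $j''(u_\gamma)+\gamma M:\mathscr U\to\mathscr U^*$ is invertible for every $M\in\partial^2R(\tau_\gamma)$. Then, for $u^0$ near $u_\gamma$ and any choice of the $M_k$, the iteration (19) is well defined and converges q-superlinearly to $u_\gamma$.*

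*Proof* By (P), the operators $H_k=j''(u^k)+\gamma M_k$ have uniformly bounded inverses as long as $u^k$ is near $u_\gamma$. Since $j_\gamma'(u_\gamma)=0$, Theorem 2 gives

$$u^{k+1}-u_\gamma=-H_k^{-1}\big(j_\gamma'(u^k)-j_\gamma'(u_\gamma)-H_k(u^k-u_\gamma)\big)=o(\|u^k-u_\gamma\|_{\mathscr U}).$$

The claim follows by induction. □

**Remark:** If $u_\gamma\to\bar u$ and $\mathrm{id}+\bar u$ is as in Lemma 1(ii), then transversality and Assumption 1 hold for all large $\gamma$. If Theorem 3 applies at $\tau_\gamma$, invertibility follows from quadratic growth of $j_\gamma$ at $u_\gamma$.

For convex sets there is no skeleton term. We recover the method of [11], with a particular choice of derivative, without any semismoothness hypothesis on $P_C$.

**Corollary 1** *Let $C$ be closed and convex with interior points. Let $\bar u$ be feasible for (1), and let $\mathrm{id}+\bar u$ be an immersion that maps $\partial\Gamma$ into $\operatorname{int}C$. Suppose that $j$ is twice continuously differentiable near $\bar u$, that $j''(\bar u)$ is coercive, and that $u_\gamma\to\bar u$ are local solutions of (2). Then for all large $\gamma$ the iteration (19), with*

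$$M_k=1_{\{\tau\notin C\}}\big(I-DP_C(\tau)\big)\,d\Gamma,\qquad\tau=\mathrm{id}+u^k, \tag{20}$$

*is locally well defined and converges q-superlinearly to $u_\gamma$. The classical derivative in (20) exists at $\tau(x)$ for almost every $x$ with $\tau(x)\notin C$.*

*Proof* Since $p$ is convex, $0\le D^2p_\varepsilon\le I$, and all generalized Hessians are positive semidefinite. By Lemma 1, Theorem 4 applies for large $\gamma$. It remains to show that (20) defines an element of $\partial^2R(\tau)$ for every transversal $\tau$.

The map $\pi=P_C\circ\tau$ is Lipschitz. Let $x$ be a point of differentiability with $\tau(x)\notin C$, and let $N\in\mathcal N(\tau(x))$. The continuous map

$$F(x',s)=\tau(x')+s\big(\tau(x')-\pi(x')\big)$$

is differentiable at $(x,0)$, and its derivative there is invertible by (6). By Brouwer's theorem, every $y$ near $\tau(x)$ equals $F(x',s)$ for some

$$(x'-x,s)=DF(x,0)^{-1}(y-\tau(x))+o(|y-\tau(x)|).$$

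Moreover $P_C(y)=\pi(x')$. Hence $A=DP_C(\tau(x))$ exists, and it is determined by $AD\tau=D\pi$ and $AN=0$.

Now take $y_0\in\operatorname{int}C$, $\sigma_l=\tau+(y_0-\tau)/l$ and $\varepsilon_l=l^{-2}$. For large $l$, the bounded functions $D^2p_{\varepsilon_l}(\sigma_l)$ vanish on $\{\tau\in C\}$. So does any weak* limit in $L^\infty$. On $\{\tau\notin C\}$, (11) and Lemma 4 show that the limit is $I-A$, with $AD\tau=D\pi$ and $AN=0$. This is (20). □

## 5 Examples

### 5.1 A forbidden corner

Let $\Gamma=[-2,2]\times\{0\}$, and let $\mathscr U=\mathbb R^2$ consist of the translations. Put

$$C=\{y_2\ge-|y_1|\},\qquad j(u)=\tfrac12|u+e_2|^2.$$

The solution of (1) is $\bar u=0$, and Lemma 1(ii) applies. For $s=-u_2>0$ and $|u_1|+s<2$ we have $R=s^3/6$. Hence $u_\gamma=(0,-s_\gamma)$ with $1+\gamma s_\gamma=\sqrt{1+2\gamma}$.

The pointwise expression (20) exists almost everywhere and gives the matrix $sI$. At the skeleton the projection jumps by $se_1$. The term (18) therefore adds $-se_1e_1^T$, which produces the true Hessian $se_2e_2^T$. Without it, the update of $s$ is unchanged, but

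$$u_1^{k+1}=\Big(1-\frac1{1+\gamma s^k}\Big)u_1^k.$$

For $u_1^0\ne0$ the convergence is then only linear, with factor $1-(1+2\gamma)^{-1/2}$.

### 5.2 Limits of the results

The following examples are local. All perturbations are supported in the piece of curve described, which is parametrized by arc length.

*One-sided second derivatives can differ.* Let $C=\{(\pm3,-4),(0,-5)\}$ and $\tau(x)=(x,0)$, so that (6) holds. Up to an additive constant,

$$\psi(x,t)=3|x|-4t+(-t-3|x|)_+ .$$

The last term has integral $\frac13\min(t,0)^2$. If $h=e_2$ near $x=0$, the two one-sided second derivatives of $t\mapsto R(\tau+th)$ at zero thus differ by $2/3$. So (6) does not imply twice differentiability.

*Two mirror images.* Let $C=\{\pm e_2\}$ and $\tau(x)=(x,0)$. Then (6) fails with $N_1\ne N_2$, and

$$R(\tau+t\varphi e_2)=R(\tau)-|t|\int|\varphi|\,dx+O(t^2).$$

Hence $R$ is not differentiable.

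*A tangential nearest point.* Let $f(0)=0$ and $f'(\xi)=\xi(2+\sin\log|\xi|)$. The set $C=\{y_2\le-f(y_1)\}$ is convex and $C^{1,1}$. It is a variant of the examples in [1,19]. For $t,s>0$, the first coordinate $\xi(t,s)$ of $P_C(t,s)$ solves

$$\xi+(s+f(\xi))f'(\xi)=t.$$

Thus $|\partial_s\xi|\le3t$. As $t\downarrow0$, the quotient $\xi(t,1)/t$ approaches $1/4$ and $1/2$ along two interlacing, asymptotically geometric sequences.

Let $\tau(s)=(0,s)$ near $s=1$, so that (6) fails with $N_1=N_2$. Take a smooth $\varphi\ge0$ with integral one and support in $[0.99,1.01]$. Put $v=\varphi e_1$, and let $h=e_1$ on $\operatorname{supp}\varphi$. With $\Phi(t)=t^{-1}\int\varphi\,\xi(t,s)\,ds$,

$$(R'(\tau+th)-R'(\tau))v=t-t\Phi(t).$$

The remainder in (16) for the increment $th$, tested with $v$, equals $t^2\Phi'(t)$. There is $L>1$ such that $\Phi$ oscillates by at least $1/8$ on $[t,Lt]$ for all small $t$. So $\Phi$ has no limit, and $t\Phi'(t)$ does not tend to zero. Both conclusions of Theorem 2 fail, although $C$ is convex.

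*Higher codimension.* The same computation applies to $C\times\mathbb R\subset\mathbb R^3$ and the curve $s\mapsto(0,1,s)$, with $\Phi(t)=\xi(t,1)/t$. This curve is orthogonal to the directions of projection, and still both conclusions fail. Theorem 2 therefore depends on the penalty being integrated over a hypersurface.

## References

1. Akmal, S.S., Nam, N.M., Veerman, J.J.P.: On a convex set with nondifferentiable metric projection. Optimization Letters **9**, 1039–1052 (2015)
2. Alberti, G., Ambrosio, L., Cannarsa, P.: On the singularities of convex functions. Manuscripta Mathematica **76**, 421–435 (1992)
3. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
4. Asplund, E.: Differentiability of the metric projection in finite-dimensional Euclidean space. Proceedings of the American Mathematical Society **38**, 218–219 (1973)
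5. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM Journal on Control and Optimization **33**, 149–167 (1995)
6. Fu, J.H.G.: Monge-Ampère functions I. Indiana University Mathematics Journal **38**, 745–771 (1989)
7. Glimm, J.: Solutions in the large for nonlinear hyperbolic systems of equations. Communications on Pure and Applied Mathematics **18**, 697–715 (1965)
8. de Gournay, F., Kahn, J., Lebrat, L.: 3/4-discrete optimal transport. arXiv:1806.09537 (2018)
9. Hintermüller, M., Ito, K., Kunisch, K.: The primal-dual active set strategy as a semismooth Newton method. SIAM Journal on Optimization **13**, 865–888 (2002)
10. Hintermüller, M., Kunisch, K.: Feasible and noninterior path-following in constrained minimization with low multiplier regularity. SIAM Journal on Control and Optimization **45**, 1198–1221 (2006)
11. Keuthen, M., Ulbrich, M.: Moreau-Yosida regularization in shape optimization with geometric constraints. Computational Optimization and Applications **62**, 181–216 (2015)
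12. Kolasiński, S., Santilli, M.: Regularity of distance functions from arbitrary closed sets. arXiv:2106.15955 (2021)
13. Kraft, D.: Geometric constraints in descent methods for shape optimisation. ESAIM: Mathematical Modelling and Numerical Analysis **51**, 2193–2212 (2017)
14. Kruskal, J.B.: Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. Proceedings of the American Mathematical Society **23**, 697–703 (1969)
15. Liu, Y., Wang, W., Lévy, B., Sun, F., Yan, D.M., Lu, L., Yang, C.: On centroidal Voronoi tessellation: energy smoothness and fast computation. ACM Transactions on Graphics **28**(4) (2009)
16. Mantegazza, C., Mascellani, G., Uraltsev, G.: On the distributional Hessian of the distance function. arXiv:1303.1421 (2013)
17. Mérigot, Q., Meyron, J., Thibert, B.: An algorithm for optimal transport between a simplex soup and a point cloud. arXiv:1707.01337 (2017)
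18. Qi, L., Shapiro, A., Ling, C.: Differentiability and semismoothness properties of integral functions and their applications. Mathematical Programming **102**, 223–248 (2005)
19. Shapiro, A.: Directionally nondifferentiable metric projection. Journal of Optimization Theory and Applications **81**, 203–204 (1994)
20. Ulbrich, M.: Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces. SIAM (2011)
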